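\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Stein's Paradox and Pinsker's Constant\\ for Distributional Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
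We observe $Y_i=\theta_i+\sigma Z_i$, $i\le n$, with standard Gaussian noise, and estimate the unordered collection of means under squared Wasserstein loss. We prove the counterparts of the two basic theorems on shrinkage. First, the minimax risk over $\frac1n\sum_i\theta_i^2\le B^2$ is
\[
(1+o(1))\,\frac{\pi^2\sigma^2}{3\log(n\sigma/B)}\;,\qquad \sigma\precsim B\ll n\sigma \;,
\]
and an explicit denoiser attains it without knowing $B$. The same method gives the exact minimax constants for Gaussian deconvolution in $W_2$, for estimating the Brenier denoiser, and for uncoupled isotonic regression with Gaussian noise. Second, the raw data are inadmissible for every $n\ge2$, and for $n\ge4$ they are dominated by about half of the James--Stein correction.

In contrast to the classical theory, the two goals can conflict. One estimator dominates the data at every $\theta\in\R^n$ and is exactly minimax whenever $B^2\ll\sigma^2\log n$. When $B^2\gg\sigma^2\log n$ and $B/\sigma=n^{o(1)}$, no estimator does both.
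\end{abstract}

\section{Introduction}

Let $\theta_1,\ldots,\theta_n$ be unknown real numbers, each measured once with Gaussian error of known size $\sigma>0$:
\[
Y_i=\theta_i+\sigma Z_i\;,\qquad Z_1,\ldots,Z_n\ \text{i.i.d.}\ \cN(0,1)\;.
\]
The target is the signal distribution $P_\theta=\frac1n\sum_i\delta_{\theta_i}$. We write $\|a\|_n^2=\frac1n\sum_ia_i^2$ and $\Theta_n(B)=\{\theta\in\R^n:\|\theta\|_n\le B\}$.

\subsection{Stein's Paradox without Labels}

Two theorems describe what shrinkage achieves under mean squared error. Stein's paradox says that for $n\ge3$ the James--Stein estimator has smaller risk than $Y$ at every $\theta$ \cite{JS61}. Pinsker's theorem says that the minimax risk per coordinate over $\Theta_n(B)$ tends to $\sigma^2B^2/(\sigma^2+B^2)$ \cite{Pin80}. The James--Stein estimator attains this limit for every $B$, so domination comes at no cost.

Liang \cite{Lia25b} proposes to judge a denoiser by the distribution of its output. For a fixed signal this leads to the loss and risk
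\begin{equation}\label{eq:loss}
L(a,\theta)=W_2^2(P_a,P_\theta)=\|a^\up-\theta^\up\|_n^2\;,\qquad R(\widehat\theta,\theta)=\E\,L(\widehat\theta(Y),\theta)\;,
\end{equation}
where $a^\up$ is the increasing rearrangement of $a$. He asks for a version of Stein's paradox under such a loss. For a signal law $P$ and noisy law $Q$, with distribution functions $F$ and $G$, he expands the Brenier denoiser $T_\infty=F^{-1}\circ G$ in higher-order scores of $Q$. His accuracy bounds concern smooth $P$ and small $\sigma$, and his sampling results concern the scores rather than the denoiser.

Three questions remain. How small can the risk be at a fixed noise level, for an arbitrary signal? Can the data be improved at every $\theta$, as in Stein's theorem? Can one estimator do both?

\subsection{An Exactly Minimax Optimal Transport Denoiser}

We answer the first question with the exact constant:
\begin{equation}\label{eq:main}
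\inf_{\widehat\theta}\sup_{\theta\in\Theta_n(B)}R(\widehat\theta,\theta)\sim\frac{\pi^2\sigma^2}{3\log(n\sigma/B)}\;,\qquad \sigma\precsim B\ll n\sigma\;.
\end{equation}
The constant is a rounding error. The data reveal the frequencies of the signal up to $\Omega=\sqrt{\log(n\sigma/B)}/\sigma$, so they cannot locate a lattice of spacing $h=2\pi/\Omega$. The mean squared distance from a point to a randomly shifted copy of that lattice is $h^2/12=\pi^2/(3\Omega^2)$.

The main point is that no signal is harder than a lattice. We smooth $F$ with a signed kernel taken from a one-sided approximation problem of Beurling--Selberg type, and then apply isotonic regression. The result is larger than $P$ in convex order, and its variance is larger by at most $h^2/12$. A martingale coupling turns these two facts into the sharp Wasserstein bound.

The second question has a positive answer for every $n\ge2$. For $n\ge4$, an explicit dominating estimator is
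\[
\Big(1-\frac{(n-3)\sigma^2}{2\|Y\|^2}\Big)_+Y\;.
\]
The third answer has a threshold. Domination is compatible with \eqref{eq:main} when $B^2\ll\sigma^2\log n$. When $B^2\gg\sigma^2\log n$ and $B/\sigma=n^{o(1)}$, it raises the minimax risk by a factor between $1+c_0$ and $4$, where $c_0>0$ is absolute.

\paragraph{Organization of Results}
Section~\ref{sec:band} works at the population level. Theorem~\ref{thm:band} finds the optimal error with which a band of frequencies determines the Brenier denoiser. Section~\ref{sec:minimax} turns to estimation. Theorem~\ref{thm:pinsker} proves \eqref{eq:main}, Theorem~\ref{thm:iid} treats i.i.d.\ signals and the Brenier map, and Theorem~\ref{thm:bounded} treats bounded signals. Section~\ref{sec:stein} proves the paradox (Theorem~\ref{thm:stein}) and the threshold (Theorem~\ref{thm:price}).

\subsection{Relations to the Literature}

Estimating the histogram of an ensemble of means goes back to Louis \cite{Lou84} and Shen and Louis \cite{SL98}, who observed that posterior means shrink too much for this purpose. Optimal transport treatments include \cite{GS24,JIS25,Lia25a,Lia25b}. The factor one half above agrees to first order with Louis's square-root shrinkage and with Liang's denoiser $y+\frac{\sigma^2}{2}q'(y)/q(y)$, where $q=G'$. The case $n=2$ is close to the problem of estimating the larger of two means \cite{BC68}. Our argument for $n=2,3$ is the classical analyticity obstruction to admissibility \cite{Sac63}.

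The orders of the risks in Theorems~\ref{thm:iid} and~\ref{thm:bounded} are known for estimating the signal distribution. Dedecker and Michel \cite{DM13} obtained $1/\log n$ under moment conditions. Rigollet and Weed \cite{RW19} obtained $(\log\log n/\log n)^2$ for bounded signals; see also Wu and Yang \cite{WY20}. These results leave the constants unspecified. Exact constants are available for deconvolving a smooth density under $L^2$ or pointwise loss \cite{Efr97,BT08}. Closest in spirit is the work of Cai and Low \cite{CL11}, where Bernstein's constant from approximation theory gives the exact risk for estimating $\frac1n\sum_i|\theta_i|$. We know of no earlier exact constant for Wasserstein deconvolution.

Two ingredients are borrowed. The extremal function in Lemma~\ref{lem:majorant} is Littmann's majorant of $x_+$ \cite{Lit06}, part of the theory surveyed in \cite{Vaa85}. Isotonizing an unbiased deconvolution estimate is due to van Es, Jongbloed and van Zuijlen \cite{EJZ98}. What is new is their combination through convex order, and the resulting exact risks and threshold.

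\subsection{Notation}

We write $\phi_S$ for the $\cN(0,S^2)$ density, $\phi=\phi_1$, and $\cF f(\omega)=\int e^{-i\omega x}f(x)\dd x$. On the line, $W_2$ is the $L^2(0,1)$ distance between quantile functions. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1,\|\cdot\|_2$ are Lebesgue norms of functions. The notation $a_n\sim b_n$ means $a_n/b_n\to1$. Constants $C,c>0$ may change from line to line. By scaling, all constructions and proofs take $\sigma=1$.

\section{Optimal Transport Denoising from a Band of Frequencies}\label{sec:band}

This section constructs denoisers that depend on $Q$ alone and approach $T_\infty$ for every signal law with finite variance.

\subsection{The Kernel and the Isotonic Inverse}

\begin{definition}[Kernel]
Let $\kappa$ be the even function with $\kappa(0)=1$, $\kappa(t)=0$ for $t\ge1$, and
\[
\kappa(t)=\frac{\pi t^2}{\sin\pi t}\big(1+\pi(1-t)\cot\pi t\big)\;,\qquad 0<t<1\;.
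\]
For $\Omega>0$, define $K_\Omega$ and $H_\Omega$ by
\[
\cF K_\Omega(\omega)=\kappa(\omega/\Omega)\;,\qquad \cF H_\Omega'(\omega)=\kappa(\omega/\Omega)\,e^{\omega^2/2}\;,\qquad H_\Omega(-\infty)=0\;.
\]
\end{definition}

Expansion at $0$ and $1$ shows that $\kappa$ is Lipschitz. By Plancherel's theorem and Cauchy--Schwarz, $K_\Omega$ and $H_\Omega'$ are therefore integrable. Both have integral one, and $H'_\Omega*\phi=K_\Omega$. Hence
\begin{equation}\label{eq:unbiased}
\E_{Y\sim Q}\,H_\Omega(x-Y)=(K_\Omega*F)(x)\;.
\end{equation}

\begin{definition}[Isotonic Inverse]
Let $\cC$ be the set of continuous $f:\R\to\R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. For $f\in\cC$, let $V$ be an antiderivative of $f$ and $\underline V$ its greatest convex minorant. We denote by $z_f$ the quantile function of the distribution function $\underline V'$.
\end{definition}

This is well defined. The function $V(x)-ux$ is coercive for $u\in(0,1)$ and unbounded below for $u\notin[0,1]$, so the slopes of $\underline V$ run from $0$ to $1$. Moreover, $\underline V$ is differentiable where it touches $V$ and locally affine elsewhere, so $\underline V'$ is continuous. Concretely, $z_f(u)$ minimizes $V(x)-ux$.

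\subsection{Sharp Accuracy}

\begin{theorem}[Optimal Recovery from a Band]\label{thm:band}
Let $P$ have finite second moment, and put $T_\Omega=z_{K_\Omega*F}\circ G$. Then
\[
\|T_\Omega-T_\infty\|_{L^2(Q)}^2=\|z_{K_\Omega*F}-F^{-1}\|_2^2\le\frac{\pi^2}{3\Omega^2}\;.
\]
No reconstruction of $P$ from its characteristic function on $[-\Omega,\Omega]$ has a smaller worst-case squared $W_2$ error.
\end{theorem}

\begin{remark}
The usual argument smooths $P$ with a probability density whose spectrum lies in $[-\Omega,\Omega]$, and bounds the squared error by the variance of that density. This variance is at least $\pi^2/\Omega^2$ \cite{Boh60}, three times the optimal value.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
The equality holds because $G(Y)$ is uniform. For a law $\mu$, put $U_\mu(x)=\int(x-t)_+\dd\mu(t)$. Lemma~\ref{lem:majorant} provides $D_\Omega\ge0$, vanishing at infinity, with
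\[
\int D_\Omega=\frac{\pi^2}{6\Omega^2}\;,\qquad \big(x_++D_\Omega(x)\big)'=\int_{-\infty}^xK_\Omega\;.
\]
Thus $V=U_P+D_\Omega*P$ is an antiderivative of $K_\Omega*F$. Since $U_P$ is a convex minorant of $V$,
\[
U_P\le\underline V\le U_P+D_\Omega*P\;.
\]
Let $\nu$ have distribution function $\underline V'$. Letting $x\to-\infty$ shows that $\underline V=U_\nu$, and letting $x\to+\infty$ shows that $\nu$ and $P$ have the same mean. Since $U_P\le U_\nu$, the law $\nu$ is larger than $P$ in convex order. Strassen's theorem \cite{Str65} gives $X\sim P$ and $X'\sim\nu$ with $\E[X'\mid X]=X$. Therefore
\[
W_2^2(\nu,P)\le\E(X'-X)^2=\Var X'-\Var X=2\int(U_\nu-U_P)\le2\int D_\Omega=\frac{\pi^2}{3\Omega^2}\;.
\]

For the converse, take a Schwartz probability density $w$ with spectrum in $(-\epsilon,\epsilon)$, and put $h=2\pi/(\Omega+\epsilon)$. By Poisson summation, the measures $P_\xi=\sum_jh\,w(\xi+jh)\,\delta_{\xi+jh}$ are probability laws whose Fourier transforms all equal $\cF w$ on $[-\Omega,\Omega]$. A reconstruction returns the same law $\nu$ for every $\xi$. For each $x$,
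\begin{equation}\label{eq:round}
\frac1h\int_0^h\dist(x,\xi+h\Z)^2\dd\xi=\frac{h^2}{12}\;.
\end{equation}
Since $W_2^2(\nu,P_\xi)\ge\int\dist(x,\xi+h\Z)^2\dd\nu(x)$, the error is at least $h^2/12$ for some $\xi$. Let $\epsilon\to0$.
\end{proof}

\section{Exact Minimax Risk: Unordered Means and the Brenier Map}\label{sec:minimax}

\subsection{The Estimator}

We replace the expectation in \eqref{eq:unbiased} by a sample average, and choose $\Omega$ from the spread of the data. Below, $m_0$ is a sufficiently large absolute constant.

\begin{definition}[Isotonic Denoiser]\label{def:estimator}
For an integer $1\le b\le n/m_0$, put
\[
\Omega_b=\sqrt{\log(n/b)}-1\;,\qquad \rho_b=\frac{\pi}{\sqrt3\,\Omega_b}+\frac1{\Omega_b^2}\;,\qquad \widehat F_b(x)=\frac1n\sum_{i=1}^nH_{\Omega_b}(x-Y_i)\;.
\]
On the cell $(\frac{i-1}n,\frac in)$, clip $z_{\widehat F_b}$ to $[Y_i^\up-\Omega_b,\,Y_i^\up+\Omega_b]$, and let $\widetilde\theta^{\,b}_i$ be the average of the result. With $\widehat b=\lceil\|Y\|_n+2+\log n\rceil$, set $\widetilde\theta=\widetilde\theta^{\,\widehat b}$ if $\widehat b\le n/m_0$, and $\widetilde\theta=Y^\up$ otherwise.
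\end{definition}

The vector $\widetilde\theta$ is sorted, and $\|\widetilde\theta-\theta^\up\|_n\le\sqrt{\log n}+\|Z\|_n$. By Cauchy--Schwarz, for $n\ge2$ and every event $\cA$,
\begin{equation}\label{eq:bad}
\E\big[L(\widetilde\theta,\theta)\,\mathbf 1_{\cA}\big]\le C\,\PP(\cA)^{1/2}\log n\;,
\end{equation}
with $C$ absolute and independent of $m_0$.

\begin{proposition}[Confidence Ball]\label{prop:ball}
For every $n\ge m_0$ and $\theta\in\R^n$, there is an event $\cE$ of probability at least $1-n^{-6}$ on which $\widehat b\le\|\theta\|_n+5+\log n$, and on which
\[
\widehat b\le n/m_0\quad\Longrightarrow\quad\|\widetilde\theta-\theta^\up\|_n\le\rho_{\widehat b}\;.
\]
\end{proposition}

The proof is in Section~\ref{app:minimax}. Together with \eqref{eq:bad}, it shows in particular that $R(\widetilde\theta,\theta)\le C$ for all $\theta$.

\subsection{The Pinsker Constant}

\begin{theorem}[Exact Minimax Risk]\label{thm:pinsker}
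Suppose that $\inf_nB_n/\sigma>0$ and $B_n=o(n\sigma)$. Then
\[
\inf_{\widehat\theta}\sup_{\theta\in\Theta_n(B_n)}R(\widehat\theta,\theta)\;\sim\;\sup_{\theta\in\Theta_n(B_n)}R(\widetilde\theta,\theta)\;\sim\;\frac{\pi^2\sigma^2}{3\log(n\sigma/B_n)}\;.
\]
\end{theorem}

\begin{remark}
The condition $B_n=o(n\sigma)$ is necessary for the risk to vanish. If $B_n\ge cn\sigma$, the ball contains all $\theta$ with $\theta_i\in[c\sigma(i-1),c\sigma i]$. Their order is known, so the problem contains $n$ separate bounded normal mean problems.
\end{remark}

The lower bounds use two elementary facts. Put $v=S^2/(1+S^2)$, so that $\phi_S(x)\phi(y-x)=\phi_{\sqrt{1+S^2}}(y)\,\phi_{\sqrt v}(x-vy)$. If a measure $\mu$ equals $\sum_jc_je^{i\omega_jx}$ as a tempered distribution, then
\begin{equation}\label{eq:damp}
\big((\phi_S\,\mu)*\phi\big)(y)=\phi_{\sqrt{1+S^2}}(y)\sum_jc_j\,e^{iv\omega_jy-v\omega_j^2/2}\;.
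\end{equation}
Also, if the ratio of two probability densities lies in $[1-\epsilon,1+\epsilon]$, their relative entropy is at most $\epsilon^2$. Their $m$-fold products are then within $\epsilon\sqrt m$ in total variation.

\begin{proof}[Proof of Theorem~\ref{thm:pinsker}]
The upper bound follows from Proposition~\ref{prop:ball} and \eqref{eq:bad}, because $\rho_b$ increases with $b$ and $\log(n/(B_n+5+\log n))\sim\log(n/B_n)$. We prove the lower bound in two steps.

\emph{A hidden lattice.} Let $B_*=\inf_nB_n$ and fix $S>0$. Choose a strictly positive periodic trigonometric polynomial $g$ with $\int g\phi_S=1$ and $\int x^2g\phi_S<B_*^2/4$. A multiple of $j^{-1}+\cos^{2j}(x/(a\sqrt j))$ works for small $a$ and large $j$, since this function converges boundedly to $e^{-x^2/a^2}$. Let $A$ be the largest frequency of $g$. Put
\[
N=n/B_n\;,\qquad \ell=\log N\;,\qquad \Omega=\sqrt\ell/v\;,\qquad h=2\pi/\Omega\;.
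\]
For $\xi\in[0,h)$, let $P_\xi$ be the probability law proportional to
\[
g\,\phi_S\sum_jh\,\delta_{\xi+jh}=g\,\phi_S\sum_ke^{ik\Omega(x-\xi)}\;.
\]
Apply \eqref{eq:damp}. The term $k=0$ gives $q=(g\phi_S)*\phi\ge(\min g)\,\phi_{\sqrt{1+S^2}}$. A term with $k\ne0$ has frequencies of modulus at least $|k|\Omega-A$. After normalization, uniformly in $\xi$,
\begin{equation}\label{eq:hidden}
\sup_y\Big|\frac{(P_\xi*\phi)(y)}{q(y)}-1\Big|\le Ce^{-v(\Omega-A)^2/2}=N^{-1/(2v)+o(1)}\;.
\end{equation}

\emph{Independent blocks.} Split the indices into $J=1+\lfloor B_n/(6\ell)\rfloor$ blocks whose sizes differ by at most one. Each size $m$ tends to infinity and is at most $6\ell N+1$. Independently for each block $j$, draw $\xi_j$ uniformly from $[0,h)$, and then draw $m$ independent points from $P_{\xi_j}$. Given $\xi_j$, condition these points to lie in $[-\ell,\ell]$ and to have mean square at most $B_*^2/4$. Finally, shift them by $3\ell(j-1)$.

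The conditioning event has probability $1-o(1)$, uniformly in $\xi_j$. Indeed, $P_\xi(|x|>\ell)\le Ce^{-c\ell^2}$, and the moments of $P_\xi$ converge to those of $g\phi_S$, so Chebyshev's inequality applies. The resulting vector satisfies $\|\theta\|_n\le3\ell(J-1)+B_*/2\le B_n$.

The blocks occupy disjoint intervals. Thus each $\theta_i^\up$ belongs to a block $j$ determined by $i$, and lies in $3\ell(j-1)+\xi_j+h\Z$. Since $v<1$, we have $mN^{-1/v+o(1)}\to0$. By \eqref{eq:hidden}, the law of $(\xi_j,Y)$ is within $o(1)$ in total variation of a law under which $\xi_j$ is uniform and independent of $Y$. Squared distance to the lattice is at most $h^2/4$, so \eqref{eq:round} gives, for every estimator and uniformly in $i$,
\[
\E\big(\widehat\theta_i^\up-\theta_i^\up\big)^2\ge\frac{h^2}{12}-o(h^2)=(1-o(1))\frac{\pi^2v^2}{3\ell}\;.
\]
Average over $i$, let $n\to\infty$, and then let $S\to\infty$.
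\end{proof}

\subsection{Deconvolution and the Brenier Map}

We now take the sampling model of \cite{Lia25b}: $Y_i=X_i+\sigma Z_i$, with $X_i$ i.i.d.\ from $P$. For an estimated law $\widehat P$ or an estimated denoiser $\widehat T$, consider the three losses
\begin{equation}\label{eq:three}
W_2^2(\widehat P,P)\;,\qquad W_2^2(\widehat T\sharp Q,P)\;,\qquad\|\widehat T-T_\infty\|^2_{L^2(Q)}\;.
\end{equation}
The second is at most the third, with equality when $\widehat T$ is nondecreasing.

\begin{theorem}[Exact Risk for the Brenier Denoiser]\label{thm:iid}
Fix $\sigma,B>0$ and $s>2$. Over $\{P:\int|x|^s\dd P\le B^s\}$, the minimax risk for each loss in \eqref{eq:three} is $(1+o(1))\,\pi^2\sigma^2/(3\log n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Take $\widehat P=P_{\widetilde\theta}$. Conditionally on $X$, apply Theorem~\ref{thm:pinsker} if $\|X\|_n\le\log n$, and the bound $R\le C$ otherwise. The second case has probability at most $B^2/\log^2n$. Moreover, $\E W_2^2(P_X,P)\le Cn^{-c}$ uniformly over the class \cite[Theorem 1]{FG15}. Minkowski's inequality gives the first upper bound.

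Let $\Pi$ clip to $[-n^{1/8},n^{1/8}]$. Let $\widehat T$ be a nondecreasing step function with values in this interval and $\widehat T(Y_i^\up)=\Pi\widetilde\theta_i$. Then
\[
W_2(\widehat T\sharp Q,P)\le W_2(\widehat T\sharp Q,\widehat T\sharp P_Y)+W_2(\widehat P,P)+W_2(\Pi\sharp P,P)\;.
\]
The square of the first term is at most $4n^{1/4}$ times the Kolmogorov distance between $Q$ and $P_Y$, so its mean is $O(n^{-1/4})$. The square of the last term is at most $B^sn^{-(s-2)/8}$. This proves the other two upper bounds.

For the lower bounds, use the laws $P_\xi$ from the previous proof with $N=n$, choosing $g$ so that $\int|x|^sg\phi_S<B^s$. They belong to the class for large $n$. The first loss is at least $\int\dist(x,\xi+h\Z)^2\dd\widehat P(x)$. The other two risks are at least $\E\dist(\widehat T(Y_{n+1}),\xi+h\Z)^2$, where $Y_{n+1}$ is a fresh observation. Apply \eqref{eq:hidden} to $n+1$ observations, use \eqref{eq:round}, and let $S\to\infty$.
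\end{proof}

\subsection{Bounded Signals}

A bound on the support allows extrapolation to higher frequencies. The risk is again $\pi^2/(3\Omega^2)$, now with $\Omega=\log n/(B\log\log n)$.

\begin{theorem}[Exact Risk for Bounded Signals]\label{thm:bounded}
For fixed $\sigma,B>0$,
\[
\inf_{\widehat\theta}\sup_{\theta\in[-B,B]^n}R(\widehat\theta,\theta)\sim\frac{\pi^2B^2}{3}\Big(\frac{\log\log n}{\log n}\Big)^2\;.
\]
The same formula holds for each loss in \eqref{eq:three}, over laws supported in $[-B,B]$.
\end{theorem}

\begin{remark}
The first statement gives the exact constant for the uncoupled isotonic regression problem of \cite{RW19}, with Gaussian noise and squared error. The proof is in Section~\ref{app:minimax}.
\end{remark}

\section{Stein's Paradox and the Price of Domination}\label{sec:stein}

\subsection{Inadmissibility of the Data}

\begin{theorem}[Stein's Paradox under Wasserstein Loss]\label{thm:stein}
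Under the loss \eqref{eq:loss}, $Y$ is admissible if and only if $n=1$. For $n\ge4$ and $0<c<n-3$, the estimator $\theta^c=(1-c\sigma^2/\|Y\|^2)_+Y$ satisfies, at every $\theta$,
\[
R(\theta^c,\theta)\le R(Y,\theta)-\frac{c\,(n-3-c)\,\sigma^4}{n}\,\E\frac1{\|Y\|^2}\;.
\]
\end{theorem}

\begin{remark}
The proof of the inequality uses only that relabeling is an orthogonal map. It applies equally to $n$ points in $\R^d$, with $n-3$ replaced by $nd-3$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
For $n=1$ the loss is squared error, and admissibility is classical \cite{LC98}. Lemma~\ref{lem:analytic} gives inadmissibility for $n\ge2$.

Let $n\ge4$, and write $r=\|Y\|$, $\lambda=\|\theta\|$ and $\theta^c=sY$ with $s\in[0,1]$. By Cauchy--Schwarz, and because $sr=(r-c/r)_+$,
\begin{align*}
n\big(L(\theta^c,\theta)-L(Y,\theta)\big)&=(s^2-1)r^2+2(1-s)\langle Y^\up,\theta^\up\rangle\\
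&\le(sr-\lambda)^2-(r-\lambda)^2\le\frac{c^2}{r^2}-2c\Big(1-\frac\lambda r\Big)\;.
\end{align*}
Put $w=\lambda r-\langle\theta,Y\rangle$. If $\theta\neq0$, the density of $w$ given $r$ is proportional to
\[
e^{-w}\,w^{(n-3)/2}\,(2\lambda r-w)_+^{(n-3)/2}\;,\qquad w>0\;.
\]
This is a Gamma$(\frac{n-1}2)$ density reweighted by a nonincreasing function, so $\E[w\mid r]\le\frac{n-1}2$. The same bound is trivial for $\theta=0$. Stein's identity gives $\E[\langle Y-\theta,Y\rangle/r^2]=(n-2)\E r^{-2}$. Hence
\[
\E\Big(1-\frac\lambda r\Big)=\E\frac{\langle Y-\theta,Y\rangle-w}{r^2}\ge\frac{n-3}2\,\E r^{-2}\;,
\]
and the claim follows.
\end{proof}

\subsection{Domination versus Exact Minimaxity}

We start from a dominating estimator and move toward $\widetilde\theta$ as far as the confidence ball guarantees that this does no harm.

\begin{definition}[Dominating Denoiser]
For $n\ge4$, let $a=(\theta^c)^\up$ with $c=(n-3)/4$. If $\widehat b>n/m_0$, set $\theta^\star=a$. Otherwise put $\Delta=\|a-\widetilde\theta\|_n$, and let $\theta^\star$ be the point of the segment $[\widetilde\theta,a]$ with
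\[
\|\theta^\star-\widetilde\theta\|_n=\min\{\Delta,\,(2\rho_{\widehat b}-\Delta)_+\}\;.
\]
\end{definition}

\begin{theorem}[The Price of Domination]\label{thm:price}
Let $B_n$ be as in Theorem~\ref{thm:pinsker}, and let $R_n^*$ be the minimax risk over $\Theta_n(B_n)$.
\begin{enumerate}
\item[(i)] For every $n\ge4$ and every $\theta\in\R^n$, we have $R(\theta^\star,\theta)<R(Y,\theta)$.
\item[(ii)] We have $\sup_{\Theta_n(B_n)}R(\theta^\star,\theta)\le(4+o(1))R_n^*$. If $B_n^2=o(\sigma^2\log n)$, the factor $4$ can be replaced by $1$.
\item[(iii)] There is an absolute $c_0>0$ with the following property. Suppose that $B_n^2/(\sigma^2\log n)\to\infty$ and $B_n/\sigma=n^{o(1)}$. Then every sequence of estimators with $R(\widehat\theta,\theta)\le R(Y,\theta)$ for all $\theta\in\R^n$ satisfies
\[
\sup_{\theta\in\Theta_n(B_n)}R(\widehat\theta,\theta)\ge(1+c_0-o(1))R_n^*\;.
\]
\end{enumerate}
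\end{theorem}

\begin{remark}
Part (iii) uses three signal laws that the data cannot distinguish. The empirical law of the data lies halfway between the first two, so a dominating estimator cannot move away from it. The third law is farther from that midpoint than the minimax risk allows. We do not determine the exact price between $1+c_0$ and $4$. We also make no attempt to optimize $m_0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Write $\rho=\rho_{\widehat b}$ and $\Delta'=\|\theta^\star-\widetilde\theta\|_n$. On $\cE\cap\{\widehat b\le n/m_0\}$, Proposition~\ref{prop:ball} gives $\|\theta^\up-\widetilde\theta\|_n\le\rho$. Expanding the squares, and using $\Delta'\le\rho$, we obtain on this event
\begin{equation}\label{eq:safe}
L(a,\theta)-L(\theta^\star,\theta)\ge(\Delta-\Delta')(\Delta+\Delta'-2\rho)\ge0\;,\qquad L(\theta^\star,\theta)\le4\rho^2\;.
\end{equation}
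In all cases, convexity gives $L(\theta^\star,\theta)\le L(a,\theta)+L(\widetilde\theta,\theta)$.

\emph{Part (i).} For $n<m_0$ we have $\theta^\star=a$, and Theorem~\ref{thm:stein} applies. For $n\ge m_0$, put $\cA=\cE^c\cap\{\widehat b\le n/m_0\}$. Theorem~\ref{thm:stein}, Jensen's inequality, \eqref{eq:bad} and \eqref{eq:safe} give
\[
R(\theta^\star,\theta)-R(Y,\theta)\le-\frac1{6(1+\|\theta\|_n^2)}+C\,\PP(\cA)^{1/2}\log n\;.
\]
If $\|\theta\|_n\le2n$, use $\PP(\cA)\le n^{-6}$. If $\|\theta\|_n>2n$, then $\cA$ forces $\|Y\|_n\le n$ and hence $\|Z\|_n\ge\|\theta\|_n/2$, so $\PP(\cA)\le e^{-\|\theta\|_n^2}$. In both cases the right side is negative once $m_0$ is large enough.

\emph{Part (ii).} We have $\|\theta^c-Y\|\le\min(\|Y\|,c/\|Y\|)\le\sqrt c$, so $\|a-\theta^\up\|_n\le\frac12+\|Z\|_n$. As in \eqref{eq:bad}, the event $\cE^c$ contributes $O(n^{-3}\log n)$ to the risk. The factor $4$ now follows from \eqref{eq:safe}.

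Suppose that $B_n^2=o(\log n)$, and put $r=\|Y\|_n$. With probability tending to one uniformly over $\Theta_n(B_n)$, we have $r^2-\|\theta\|_n^2\in[3/4,2]$. Then
\[
\|a-\theta^\up\|_n\ge r-\frac1{4r}-\|\theta\|_n\ge\frac1{8r}\ge\frac1{8\sqrt{B_n^2+2}}\;.
\]
On $\cE$ this exceeds $3\rho$ for large $n$, so $\Delta\ge2\rho$ and $\theta^\star=\widetilde\theta$. By \eqref{eq:safe}, the rest of $\cE$ contributes $o(1/\log n)$.

\emph{Part (iii), Step 1: three periodic measures.} Put $f(u)=\arcsin(\epsilon(\sin2u+\sin3u))$. Fix $\epsilon>0$ so small that $|f'|<1$ and
\[
\gamma:=\frac1{2\pi}\int_0^{2\pi}e^{-iu}\cos f(u)\dd u=-\frac{\epsilon^2}4+O(\epsilon^4)
\]
is nonzero. The function $f$ is odd, so it has mean zero and $\gamma$ is real. Let $\mu_\pm$ be the image of Lebesgue measure under $u\mapsto u\pm f(u)$. Since $\sin f$ has no first harmonic, both $\mu_+$ and $\mu_-$ have first Fourier coefficient $\gamma$.

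Let $\alpha=\arccos\gamma$, and let $\mu_0$ put mass $\pi$ at each point of $\Lambda=\{\pm\alpha\}+2\pi\Z$. The three measures have the same Fourier coefficients at $0$ and $\pm1$, and all their coefficients are bounded by one. The average of $\dist(u,\Lambda)^2$ over a period is
\begin{equation}\label{eq:gaps}
\frac{(2\alpha)^3+(2\pi-2\alpha)^3}{24\pi}=\frac{\pi^2}{12}+\Big(\alpha-\frac\pi2\Big)^2=:(1+c_0)\frac{\pi^2}{12}\;.
\end{equation}

\emph{Step 2: three indistinguishable signal laws.} Put
\[
S=\min\{B_n/2,\log n\}\;,\qquad v=\frac{S^2}{1+S^2}\;,\qquad \delta^2=\frac{4v}{\log n+\log\log n}\;.
\]
The assumption on $B_n$ gives $1/S=o(\delta)$. For $\iota\in\{+,-,0\}$, let $P_\iota$ be proportional to $\phi_S$ times the image of $\mu_\iota$ under $u\mapsto\delta u$, and let $Q_\iota=P_\iota*\phi$. Draw the $\theta_i$ i.i.d.\ from $P_\iota$, and write $\PP_\iota,\E_\iota$ for the resulting probability and expectation.

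By \eqref{eq:damp}, the densities of the $Q_\iota$ have ratios $1+O(e^{-2v/\delta^2})=1+o(n^{-1/2})$. Thus the three laws of $Y$ have a common minorant $\PP_*$ of mass $1-o(1)$. Also by \eqref{eq:damp}, each density is $(1+O(n^{-1/8}))\,\phi_{\sqrt{1+S^2}}$. Talagrand's inequality $W_2^2(\nu,\cN(0,s^2))\le2s^2\,\mathrm{KL}(\nu\,\|\,\cN(0,s^2))$ \cite{Tal96} therefore gives
\[
W_2\big(Q_\iota,\cN(0,S^2)\big)\le CSn^{-1/8}+\frac1{2S}=o(\delta)\;.
\]
The laws $P_\iota$ and $Q_\iota$ have sixth moments $O(S^6)$. By \cite[Theorem 1]{FG15}, their empirical measures have mean squared $W_2$ error $O(S^2n^{-1/2})=o(\delta^2)$.

Let $\zeta$ be the quantile function of $\cN(0,S^2)$, and put $e=\delta f(\zeta/\delta)$. By Lemma~\ref{lem:envelope}, the quantile function of $P_\pm$ is within $o(\delta)$ of $\zeta\pm e$. Writing $t$ and $y$ for the quantile functions of $P_\theta$ and $P_Y$, we conclude that
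\[
\E_\pm\|t-(\zeta\pm e)\|_2^2=o(\delta^2)\;,\qquad\E_\pm\|y-\zeta\|_2^2=o(\delta^2)\;.
\]

\emph{Step 3: a dominating estimator cannot move.} Let $z$ be the quantile function of $P_{\widehat\theta}$. Averaging the domination inequality over $\theta$ gives $\E_\pm\|z-t\|_2^2\le\E_\pm\|y-t\|_2^2$. Since $\|e\|_2=O(\delta)$, Minkowski's inequality yields
\[
\E_\pm\|z-(\zeta\pm e)\|_2^2\le\|e\|_2^2+o(\delta^2)\;.
\]
Bound both expectations below by integrals against $\PP_*$, and average them:
\[
\int\big(\|z-\zeta\|_2^2+\|e\|_2^2\big)\dd\PP_*\le\|e\|_2^2+o(\delta^2)\;.
\]
As $\PP_*$ has mass $1-o(1)$, it follows that $\|z-\zeta\|_2/\delta\to0$ in $\PP_0$-probability.

Under $\PP_0$, every $\theta_i$ lies in $\delta\Lambda$. Hence
\[
L(\widehat\theta,\theta)^{1/2}\ge\|\dist(\zeta,\delta\Lambda)\|_2-\|z-\zeta\|_2\;.
\]
Since $S/\delta\to\infty$, \eqref{eq:gaps} gives $\|\dist(\zeta,\delta\Lambda)\|_2^2\sim(1+c_0)\pi^2\delta^2/12\sim(1+c_0)\pi^2/(3\log n)$. The second moment of $P_0$ is $(1+o(1))S^2$, so $\PP_0(\theta\in\Theta_n(B_n))\to1$ by Chebyshev's inequality. Finally, $R_n^*\sim\pi^2/(3\log n)$ because $B_n=n^{o(1)}$.
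\end{proof}

\appendix

\section{Technical Proofs}

\subsection{Proofs for Section~\ref{sec:band}}

The following majorant is from \cite{Lit06}. We verify the properties that we use.

\begin{lemma}\label{lem:majorant}
There is a continuous $D_\Omega\ge0$ with $D_\Omega(x)=O(x^{-2})$ and $\int D_\Omega=\pi^2/(6\Omega^2)$, such that $x_++D_\Omega(x)$ has derivative $\int_{-\infty}^xK_\Omega$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:majorant}]
We treat $\Omega=2\pi$, and then set $D_\Omega(x)=hD(x/h)$ with $h=2\pi/\Omega$. With $m$ ranging over $\frac12,\frac32,\ldots$, define
\[
M(z)=\frac{\cos^2\pi z}{\pi^2}\Big(1+z\sum_m\frac1{(z-m)^2}\Big)\;.
\]
This function is entire, and $|M(z)|\le C(1+|z|)e^{2\pi|\operatorname{Im}z|}$. The identity $\sum_m[(x-m)^{-2}+(x+m)^{-2}]=\pi^2/\cos^2\pi x$ gives
\[
D(x):=M(x)-x_+=\frac{\cos^2\pi x}{\pi^2}\Big(1-|x|\sum_m\frac1{(|x|+m)^2}\Big)\;.
\]
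The last sum is the midpoint rule for $\int_{|x|}^\infty s^{-2}\dd s=1/|x|$. By convexity it underestimates the integral, with error $O(|x|^{-3})$. Hence $0\le D(x)\le C\cos^2(\pi x)/(1+x^2)$.

The Fourier transform of $M''=\delta_0+D''$ is $k(\omega)=1-\omega^2\cF D(\omega)$. It vanishes for $|\omega|\ge2\pi$ by the Paley--Wiener--Schwartz theorem. Thus both $D$ and $\cF D$ decay quadratically, and Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{j\in\Z}\cF D\big(2\pi(t+j)\big)e^{2\pi i(t+j)x}=\sum_{l\in\Z}D(x+l)e^{-2\pi ilt}=O\big((x-\tfrac12)^2\big)\;.
\end{equation}
At $t=0$ and $x=\frac12$, this reads $\int D=-\sum_{j\ne0}(-1)^j/(2\pi j)^2=1/24$, as required.

For $0<t<1$, put $a=k(2\pi t)/t^2$ and $b=k(2\pi(t-1))/(t-1)^2$. For $0<x<1$ we have the Fourier series
\[
\sum_{j\in\Z}\frac{e^{2\pi i(t+j)x}}{(t+j)^2}=e^{i\pi t}\Big(\frac{\pi^2\cos\pi t}{\sin^2\pi t}+\frac{2\pi^2i\,(x-\frac12)}{\sin\pi t}\Big)\;.
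\]
The left side of \eqref{eq:poisson}, multiplied by $4\pi^2$, is this series minus $ae^{2\pi itx}+be^{2\pi i(t-1)x}$. Its value and derivative vanish at $x=\frac12$, so
\[
a-b=\frac{\pi^2\cos\pi t}{\sin^2\pi t}\;,\qquad ta+(1-t)b=\frac\pi{\sin\pi t}\;.
\]
Solving gives $k(2\pi t)=\kappa(t)$. Since $k$ is even, $M''=K_{2\pi}$. Finally, $M'(-\infty)=0$ because $M(-\infty)=0$.
\end{proof}

We also need the familiar $L^1$ contraction property of isotonic regression, on the whole line.

\begin{lemma}\label{lem:contraction}
For $f_1,f_2\in\cC$, we have $\|z_{f_1}-z_{f_2}\|_1\le\|f_1-f_2\|_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Put $g_j=\underline V_j'$, so that the left side equals $\|g_1-g_2\|_1$. Let $(s,t)$ be a bounded component of $\{g_1>g_2\}$. Just to the right of $s$ we have $g_1>g_2\ge g_2(s)=g_1(s)$. So $\underline V_1$ is not affine near $s$, and $\underline V_1(s)=V_1(s)$. In the same way $\underline V_2(t)=V_2(t)$. Together with $\underline V_j\le V_j$, this gives
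\[
\int_s^t(g_1-g_2)\le\int_s^t(f_1-f_2)\le\int_s^t(f_1-f_2)_+\;.
\]
If $s=-\infty$, then $g_1$ is positive and tends to zero at $-\infty$. Hence $\underline V_1$ touches $V_1$ along a sequence $s_k\to-\infty$, and we use $s_k$ in place of $s$. The case $t=+\infty$ is symmetric. Sum over the components, then exchange $f_1$ and $f_2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Fix an integer $b$ with $\|\theta\|_n+\log n\le b\le n/m_0$, and drop it from the subscripts. Let $F$ be the distribution function of $P_\theta$. Put $z=z_{K_\Omega*F}$ and $\widehat z=z_{\widehat F}$, and let $\Pi$ denote the clipping in Definition~\ref{def:estimator}. Define
\[
\Xi_1=\|\widehat F-K_\Omega*F\|_1\;,\qquad\Xi_2=\Big(\frac1n\sum_i(|Z_i|-\Omega)_+^2\Big)^{1/2}\;.
\]
Since $F^{-1}$ is constant on each cell, averaging over cells cannot increase the distance to it. Therefore
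\begin{align}
\|\widetilde\theta^{\,b}-\theta^\up\|_n&\le\|\Pi\widehat z-\Pi z\|_2+\|\Pi z-\Pi F^{-1}\|_2+\|\Pi F^{-1}-F^{-1}\|_2\nonumber\\
&\le\sqrt{2\Omega\,\Xi_1}+\frac\pi{\sqrt3\,\Omega}+\Xi_2\;.\label{eq:split}
\end{align}
The first term uses $|\Pi\widehat z-\Pi z|\le\min(2\Omega,|\widehat z-z|)$ and Lemma~\ref{lem:contraction}. The second uses Theorem~\ref{thm:band}. The third uses that the sorted matching minimizes the convex cost $(|x-y|-\Omega)_+^2$.

By Plancherel's theorem, $A:=\|(1+|x|)H_\Omega'\|_2\le C\Omega^2e^{\Omega^2/2}$, and $\|H_\Omega'\|_1\le CA$. By \eqref{eq:unbiased}, $\E\widehat F=K_\Omega*F$. The Gaussian Poincar\'e inequality gives $\Var\widehat F(x)\le n^{-2}\sum_i\E H_\Omega'(x-Y_i)^2$. Since $\E\|Y\|_n^2\le2b^2$, Cauchy--Schwarz yields
\[
(\E\Xi_1)^2\le\int\frac{\dd x}{b^2+x^2}\int(b^2+x^2)\Var\widehat F(x)\dd x\le\frac{CA^2b}n\;.
\]
Also $\E\Xi_2\le e^{-\Omega^2/4}$. As functions of $Z$, $\Xi_1$ and $\Xi_2$ are Lipschitz with constants $CA/\sqrt n$ and $1/\sqrt n$. We have $b\ge\log n$ and $\sqrt{b/n}=e^{-(\Omega+1)^2/2}$. By Gaussian concentration, with probability at least $1-2n^{-8}$,
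\[
\Xi_1\le CA\sqrt{b/n}\le C\Omega^2e^{-\Omega}\;,\qquad\Xi_2\le Ce^{-\Omega^2/4}\;.
\]
Then \eqref{eq:split} is at most $\rho_b$, provided $m_0$ is large enough.

Let $\cE$ be the event that this holds for every such $b$, and that $\|Z\|_n\le2$. Its complement has probability at most $2n^{-7}+e^{-n/2}\le n^{-6}$. On $\cE$ we have $\|\theta\|_n+\log n\le\widehat b\le\|\theta\|_n+5+\log n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Fix a small $\epsilon>0$ and put $k_n=\log n/\log\log n$. Constants may depend on $B$ and $\epsilon$.

\emph{Upper bound.} Let $k=\lfloor(1-\epsilon)k_n\rfloor$, $\Omega=(1-\epsilon)k/B$ and $\mathcal K(x)=\int_{-\infty}^xK_\Omega$. The norm $\|K_\Omega\|_1$ does not depend on $\Omega$, and Bernstein's inequality gives $\|K_\Omega^{(j)}\|_1\le\Omega^j\|K_\Omega\|_1$. By Taylor expansion in the imaginary direction, $\|K_\Omega(\cdot-t)\|_1\le Ce^{\Omega|\operatorname{Im}t|}$. Hence $\Psi(t)=\mathcal K(\cdot-t)-\mathcal K$ is an entire $L^1$-valued function with $\|\Psi(t)\|_1\le C|t|e^{\Omega|\operatorname{Im}t|}$.

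Expand it on $[-B,B]$ in Chebyshev polynomials, $\Psi(t)=\sum_jc_j\mathsf T_j(t/B)$. Cauchy's estimate on the ellipse $t=B\cos(u+ia)$ gives
\[
\|c_j\|_1\le Ce^{-aj+\Omega B\sinh a}\;,\qquad0\le a\le1\;.
\]
Taking $a=0$ gives $\|c_j\|_1\le C$. Taking $a>0$ with $(1-\epsilon)\sinh a<a$ gives $\sum_{j>k}\|c_j\|_1\le Ce^{-ck}$.

We have $K_\Omega*F=\mathcal K+\sum_jc_j\tau_j$, where $\tau_j=\int\mathsf T_j(t/B)\dd P_\theta(t)$. Let $\widehat\tau_j$ be the unbiased estimate that replaces each monomial $t^l$ by $\frac1n\sum_iHe_l(Y_i)$, where $He_l$ is the Hermite polynomial. The binomial formula for $He_l(\theta_i+Z_i)$ gives $\E He_l(Y_i)^2\le C^l\,l!$. So for $j\le k$,
\[
\E|\widehat\tau_j-\tau_j|\le C^k\sqrt{k!/n}=n^{-\epsilon/2+o(1)}\;.
\]
Each $c_j$ is integrable with compact spectrum, so $\widehat F=\mathcal K+\sum_{j\le k}c_j\widehat\tau_j$ lies in $\cC$. Moreover $\Xi=\|\widehat F-K_\Omega*F\|_1$ has $\E\Xi\le Ce^{-ck}$. Clip $z_{\widehat F}$ to $[-B,B]$ and average over cells. As in \eqref{eq:split}, the loss is at most $(\pi/(\sqrt3\,\Omega)+\sqrt{2B\Xi})^2$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the upper bound. It transfers to the losses \eqref{eq:three} as in the proof of Theorem~\ref{thm:iid}.

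\emph{Lower bound.} Now let $k=\lceil(1+\epsilon)k_n\rceil$. Let $g$ be a Fej\'er probability density on $[-\pi,\pi)$, of fixed degree $A$, with mass greater than $1-\epsilon$ on $[-\epsilon,\epsilon]$. With $h=2\pi/(k+A+1)$, define
\[
P_\xi=\sum_{u\in(\xi+h\Z)\cap[-\pi,\pi)}h\,g(u)\,\delta_{B\sin u}\;.
\]
This quadrature is exact for trigonometric polynomials of degree at most $k+A$. So each $P_\xi$ is a probability law, and its first $k$ moments do not depend on $\xi$.

We compare two of these laws by the standard moment argument \cite{WY20}. After centering them, Jensen's inequality bounds their noisy densities $q,\bar q$ below by $e^{-B^2/2}\phi$. The Hermite expansion gives $\int(q-\bar q)^2/\phi=\sum_j(m_j-\bar m_j)^2/j!$, where $m_j,\bar m_j$ are the centered moments. Their $\chi^2$ divergence is therefore at most $C^k/k!=o(1/n)$. Thus, for $\xi$ uniform on $[0,h)$, a sample of size $n+1$ is independent of $\xi$ up to $o(1)$ in total variation.

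Extend $B\sin u$ from $[-\epsilon,\epsilon]$ to an increasing bijection $\Gamma$ of $\R$ with slope at least $B\cos\epsilon$. Put
\[
\psi_\xi(x)=B^2\cos^2\!\epsilon\;\dist\big(\Gamma^{-1}(x),\xi+h\Z\big)^2\le B^2h^2\;.
\]
For $t\in\Gamma(\xi+h\Z)$ we have $|x-t|^2\ge\psi_\xi(x)$. Hence, for any laws $\nu$ and $\mu$,
\[
W_2^2(\nu,\mu)\ge\int\psi_\xi\dd\nu-B^2h^2\,\mu\big(\R\setminus\Gamma(\xi+h\Z)\big)\;.
\]
For large $n$ the last mass is at most $\epsilon$ when $\mu=P_\xi$, and the same holds in expectation when $\mu$ is the empirical law of a sample from $P_\xi$. By \eqref{eq:round}, each of the four minimax risks is at least $B^2h^2(\frac1{12}\cos^2\epsilon-\epsilon-o(1))$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stein}}

\begin{lemma}\label{lem:analytic}
For $n\ge2$, the estimator $Y$ is inadmissible under \eqref{eq:loss}.
\end{lemma}

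\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Since $L(a,\theta)\le\|a-\theta^\up\|_n^2$, it suffices to show that $Y^\up$ is inadmissible for $\theta^\up$ under squared error. Suppose it were admissible. For a family of positive densities and a continuous, strictly convex, coercive loss, every admissible estimator is an a.e.\ limit of Bayes estimators for finitely supported priors \cite[Chapter 5, Theorem 7.15]{LC98}. Absorbing $e^{-\|\theta\|^2/2}$ into the priors, we obtain probability measures $\pi_k$ with
\[
d_k(y):=\frac1{m_k(y)}\int\theta^\up e^{\langle\theta,y\rangle}\dd\pi_k\to y^\up\ \text{ a.e.}\;,\qquad m_k(y)=\int e^{\langle\theta,y\rangle}\dd\pi_k\;.
\]
Put $a=\nabla\log m_k(y)$. Averaging $\langle a,\theta\rangle\le\langle a^\up,\theta^\up\rangle$ over the posterior gives $\|a\|\le\|d_k(y)\|$. Since $\log m_k$ is convex and vanishes at zero, $\log m_k(y)\le\langle y,a\rangle\le\|y\|\|d_k(y)\|$. So $\sup_km_k(y)$ is finite almost everywhere, and by convexity everywhere.

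A subsequence of the $\pi_k$ therefore converges weakly, together with all exponential moments. Along it, $d_k$ converges pointwise to a real analytic function. By continuity this function equals $y^\up$ everywhere. But $y^\up$ is not differentiable where $y_1=y_2$.
\end{proof}

\begin{lemma}\label{lem:envelope}
In Step 2 of the proof of Theorem~\ref{thm:price}(iii), the quantile function of $P_\pm$ is within $O(\delta^2/S)$ of $\zeta\pm e$ in $L^2(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
We treat the sign $+$; for the other sign, replace $f$ by $-f$. The map $T(x)=x+\delta f(x/\delta)$ is increasing and $2$-Lipschitz. It sends the density proportional to $\phi_S\circ T$ to $P_+$, and it sends $\phi_S$ to the law with quantile function $\zeta+e$. Rescale by $S$ and put $\lambda=\delta/S$. It suffices to show that the density $p$ proportional to $\bar p(x)=\phi(x+\lambda f(x/\lambda))$ satisfies $W_2(p,\phi)=O(\lambda^2)$.

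In $L^2(\phi)$ we have $\bar p/\phi=1-\lambda xf(x/\lambda)+O(\lambda^2)$. Since $f$ is periodic with mean zero, it has a bounded antiderivative $f_1$. For a test function $\psi$, integration by parts gives
\[
\lambda\int\psi(x)\,x\phi(x)f(x/\lambda)\dd x=-\lambda^2\int\big(\psi(x)\,x\phi(x)\big)'f_1(x/\lambda)\dd x\;.
\]
Consequently
\[
\Big|\int\psi\,(\bar p-\phi)\Big|\le C\lambda^2\big(\|\psi\|_{L^2(\phi)}+\|\psi'\|_{L^2(\phi)}\big)\;.
\]
Taking $\psi=1$ shows that $\int\bar p=1+O(\lambda^2)$. Peyre's inequality \cite[Theorem 1]{Pey18} states that
\[
W_2(p,\phi)\le2\sup\Big\{\int\psi\,(p-\phi):\|\psi'\|_{L^2(\phi)}\le1\Big\}\;.
\]
We may assume $\int\psi\phi=0$, and then $\|\psi\|_{L^2(\phi)}\le1$ by the Gaussian Poincar\'e inequality. The supremum is therefore $O(\lambda^2)$.
\end{proof}

\end{document}
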